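# Speed Limits for Parallel and Cyclic Hybrid Methods for Strict Pseudocontractions and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan and Zhao proved strong convergence of four hybrid algorithms (parallel or cyclic, CQ or shrinking) whose parameters may vary from step to step. We ask how much speed this freedom can buy on a fixed problem. Assume that the damping stays away from its extreme admissible value and that the resolvent parameters are bounded. We show that any parallel run catches up with $n$ steps of a CQ run in exponentially many steps, and with $n$ steps of a parallel shrinking run in doubly exponentially many steps. The doubly exponential order is attained. For three firmly nonexpansive mappings of $\ell^2$, an arbitrarily small periodic oscillation of the weights gives geometric convergence, while every constant choice of weights eventually has error at least $(\log n)^{-5}$. Further examples in $\ell^2$ show that the cyclic shrinking algorithm obeys no such limit.

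## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $S_1,\dots,S_N:C\to C$ be $\kappa$-strict pseudocontractions, $0\le\kappa<1$, that is,
$$\|S_ix-S_iy\|^2\le\|x-y\|^2+\kappa\|(I-S_i)x-(I-S_i)y\|^2 .$$
Let $f:C\times C\to\mathbb R$ satisfy conditions (A1)–(A4) of Section 2. Write $T_r$ for its resolvent and $\mathrm{EP}(f)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$. Suppose that $F=\mathrm{EP}(f)\cap\bigcap_i\operatorname{Fix}S_i\neq\emptyset$, and fix $x_0\in C\setminus F$.

Duan and Zhao [1] form
$$
\begin{aligned}
u_n&=T_{r_n}x_n,\qquad y_n=\alpha_nx_n+(1-\alpha_n)\big(\lambda_nu_n+(1-\lambda_n)A_nu_n\big),\\
H_n&=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\
Q_n&=\{z\in C:\langle x_n-x_0,z-x_n\rangle\ge0\}.
\end{aligned}\tag{1.1}
$$
The *parallel* algorithms take $A_n=\sum_i\eta_i^{(n)}S_i$, where the weights sum to $1$ and $\inf_{n,i}\eta_i^{(n)}>0$. The *cyclic* algorithms take $A_n=S_{[n]}$, where $[n]=1+(n\bmod N)$. The next point is
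$$x_{n+1}=P_{H_n\cap Q_n}x_0\quad\text{(CQ)}\qquad\text{or}\qquad x_{n+1}=P_{H_0\cap\dots\cap H_n}x_0\quad\text{(shrinking)}.$$
Here $\alpha_n\in[0,1)$ and $\lambda_n\in[\kappa,1)$, so
$$t_n=\frac{(1-\alpha_n)(1-\lambda_n)}{1-\kappa}\in(0,1].$$
We call $\{x_n\}$ a *run* if $\inf t_n>0$ and $\inf r_n>0$. The four theorems of [1] say that every run converges strongly to $q=P_Fx_0$. We call a run *regular* if also $\sup t_n<1$ and $\sup r_n<\infty$.

These algorithms descend from Haugazeau [2], Nakajo and Takahashi [3], and Takahashi, Takeuchi and Kubota [4]; see also [5, 6]. The closest quantitative work is that of Pang [7]. He proves an $O(n^{-1/2})$ error bound for Haugazeau's method under a linear metric inequality, and gives examples of slow convergence with and without that inequality. He also shows in [8] that retaining half-spaces can accelerate projection methods. Rates for averaged iterations are derived from error bounds in [9, 10], and varying stepsizes are known to accelerate gradient descent [11].

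We study a different question. The theorems of [1] do not restrict the oscillation of the weights. Can oscillation improve the convergence, and by how much? We give lower bounds valid on *every* problem and for *every* regular choice of parameters. We know of no earlier bounds of this kind for these algorithms.

We use the following notation:

1. $d=\|q-x_0\|$, $R_n=\|x_n-x_0\|$, and $B=\{z\in C:\|z-x_0\|\le d\}$;
2. $\rho(z)=\|z-T_1z\|+\sum_i\|z-S_iz\|$ is the residual;
3. $m(R)=\inf\{\rho(z):z\in C,\ \|z-x_0\|\le R\}$.

The function $m$ depends only on the problem and on $x_0$. Since $\|x_n-q\|\ge d-R_n$, a lower bound on $m(R_n)$ limits the accuracy after $n$ steps. For regular runs and large $n$ we obtain the following bounds, where $A>1$ depends on the problem and the run.

| | CQ | Shrinking |
|---|---|---|
| Parallel | $m(R_n)\ge A^{-n}$ | $m(R_n)\ge A^{-2^n}$ |
| Cyclic | $m(R_n)\ge A^{-n}$ | no universal lower bound |

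Both the exponential and the doubly exponential orders are attained. In particular, if one regular parallel run converges geometrically, then every regular parallel run has error $O((\log n)^{-p})$ for some $p>0$. Theorem 3.5 shows that this logarithmic conclusion cannot be improved beyond the value of $p$.

## 2. Preliminaries

The bifunction is assumed to satisfy:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{s\downarrow0}f(sz+(1-s)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The letters $c,M$ denote positive constants that may change from line to line. They may depend on the problem and the run, but not on iteration indices.

**Lemma 2.1** (see [12–14]).

(i) *The mappings $V_i=\kappa I+(1-\kappa)S_i$ are nonexpansive.*

(ii) *For $r>0$ and $x\in H$ there is a unique $u=T_rx\in C$ with $f(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and $\operatorname{Fix}T_r=\mathrm{EP}(f)$.*

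(iii) *(Browder–Göhde–Kirk) A nonexpansive self-mapping of a closed ball of $H$ has a fixed point.*

(iv) *(Kirszbraun, applied to $I-2g$) Let $E\subset H$ and $g:E\to H$ satisfy*
$$\langle g(x)-g(p),x-p\rangle\ge\|g(x)-g(p)\|^2\qquad(x,p\in E).\tag{2.1}$$
*Then $g$ extends to $H$ so that $g$ and $I-g$ are firmly nonexpansive.*

In particular, $\rho$ is Lipschitz on $C$ and bounded on $B$. In the cyclic case, regard $\eta^{(n)}$ as a coordinate vector. Then $y_n=U_nx_n$, where
$$U_n=\alpha_nI+(1-\alpha_n-t_n)T_{r_n}+t_n\sum_i\eta_i^{(n)}V_iT_{r_n}\tag{2.2}$$
is nonexpansive and fixes $F$ pointwise. Put $w_n=x_n-y_n$ and $D_n=R_{n+1}^2-R_n^2$.

**Lemma 2.2** (compare [1]). *In every run, the set onto which $x_0$ is projected at step $n$ contains $H_0\cap\dots\cap H_n\supset F$ and is contained in $H_n\cap Q_n\cap Q_{n+1}$. Moreover, $x_n\in B$ and*
$$\|x_{n+1}-x_n\|^2\le D_n,\qquad\|w_n\|\le2\sqrt{D_n},\qquad\|x_n-q\|^2\le d^2-R_n^2 .$$

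*Proof.* The inclusions follow by induction from $Q_0=C$ and the variational characterization of the projection. The three inequalities follow from $x_{n+1}\in Q_n$, $x_{n+1}\in H_n$ and $q\in Q_n$, respectively. □

Let $I_n=\{i:\eta_i^{(n)}>0\}$ and define
$$\rho_n(x)=\|x-T_{r_n}x\|+\sum_{i\in I_n}\|T_{r_n}x-V_iT_{r_n}x\|,\qquad E_n=\rho_n(x_n).$$

**Lemma 2.3.** *For a regular run there are $c_0>0$ and $\theta\in(0,1)$ such that the following hold.*

(i) *Uniformly in $n$ and $x\in C$, $\rho_n(x)$ is comparable to $\|x-T_1x\|+\sum_{i\in I_n}\|x-S_ix\|$.*

(ii) *Every $z\in B$ with $\rho(z)\le c_0E_n^2$, and in particular $q$, lies in the convex set*
$$H_n'=\{z\in B:2\theta\langle w_n,x_n-z\rangle\ge\|w_n\|^2\}\subset H_n .$$
*If $z\in H_n'$, then $x_n+\theta(z-x_n)\in H_n$.*

(iii) *$\|w_n\|\le E_n$ and $E_n^4\le MD_n$.*

*Proof.* (i) Put $a=x-T_rx$ and $a'=x-T_1x$. Adding the two resolvent inequalities and using (A2) gives $\langle a-a',a/r-a'\rangle\le0$. Hence $(\|a\|-\|a'\|)(\|a\|/r-\|a'\|)\le0$, so $\|a\|$ lies between $\|a'\|$ and $r\|a'\|$. Now use that $I-V_i=(1-\kappa)(I-S_i)$ is $2$-Lipschitz.

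(ii) Drop the index $n$ from the parameters. Put $a=x-z$, $b=T_rx-T_rz$ and $b_i=V_iT_rx-V_iT_rz$. Then $\|b_i\|^2\le\|b\|^2\le\|a\|^2-\|a-b\|^2$. The identity for the squared norm of a convex combination, applied to (2.2), gives
$$
\begin{aligned}
\|a\|^2-\|U_nx-U_nz\|^2
&\ge(1-\alpha)\|a-b\|^2+t\sum_i\eta_i\big[\alpha\|a-b_i\|^2+(1-\alpha-t)\|b-b_i\|^2\big]\\
&\ge\frac t2\|a-b\|^2+\frac{t(1-t)}4\sum_i\eta_i\|b-b_i\|^2\\
&\ge c\,(\rho_n(x)-\rho_n(z))^2 .
\end{aligned}
$$
The second line uses $1-\alpha\ge t$ and $\|a-b\|^2+\|a-b_i\|^2\ge\frac12\|b-b_i\|^2$.

By (2.2), $\|z-U_nz\|\le\rho_n(z)$. Take $x=x_n$ and $z\in B$ with $\rho(z)\le c_0E_n^2$. Then $\rho_n(z)\le Mc_0E_n^2$, and $E_n$ is bounded. For small $c_0$ we therefore get $\|y_n-z\|^2\le\|x_n-z\|^2-c'E_n^2$ with a constant $c'>0$. Equivalently,
$$2\langle w_n,x_n-z\rangle\ge\|w_n\|^2+c'E_n^2.\tag{2.3}$$
As $\|w_n\|\le E_n$, we may take $\theta=1/(1+c')$. The remaining assertions hold because $H_n=\{z\in C:2\langle w_n,x_n-z\rangle\ge\|w_n\|^2\}$.

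(iii) The first inequality was just noted. Taking $z=q$ in (2.3) gives $c'E_n^2\le2d\|w_n\|\le4d\sqrt{D_n}$. □

**Lemma 2.4.** *Let $C=H$ and $f=0$. Every parallel run with constant weights, regular or not, satisfies*
$$R_n\le\|z-x_0\|+Mn\sqrt{\rho(z)}\qquad(z\in B).$$

*Proof.* Translate so that $x_0=0$, and put $W=\sum_i\eta_iV_i$. Then $y_k=(1-t_k)x_k+t_kWx_k$. Let $P$ be the projection onto the ball about $0$ of radius $R=\max\{R_n,\|z\|\}$. Choose $v=PWv$ by Lemma 2.1(iii), and put $p=Wv$. For $k\le n$,
$$\|Wx_k-p\|\le\|x_k-v\|=\|Px_k-Pp\|\le\|x_k-p\|.$$
Thus $p\in H_0\cap\dots\cap H_n$, and $R_{n+1}\le R+\|p-v\|$. Since $v=Pp$,
$$\|p-v\|^2+\|v-z\|^2\le\|p-z\|^2\le(\|v-z\|+\rho(z))^2 .$$
So $\|p-v\|^2\le M\rho(z)$, and induction on $n$ completes the proof. □

## 3. Parallel Algorithm

We first prove the lower bounds and then construct the example. The first proof covers cyclic CQ runs as well.

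**Theorem 3.1.** *For every regular CQ run, parallel or cyclic, there is $A>1$ such that $m(R_n)\ge A^{-n}$ for all large $n$.*

*Proof.* Translate so that $x_0=0$. Put $\ell_k(p)=\langle x_k,p-x_k\rangle$ and $\sigma_k=\ell_k(q)\ge0$. Then $Q_k=\{p\in C:\ell_k(p)\ge0\}$ and $2\ell_k(p)\le\|p\|^2-R_k^2$.

*Step 1. Four estimates.* With $c_1=(1-\theta)/(2\theta)$ and $J=2^{N+1}$, we claim that
$$|\ell_{k+1}(p)-\ell_k(p)|\le3d\sqrt{D_k}\qquad(p\in B),\tag{3.1}$$
$$\ell_{k+1}(p)\ge c_1D_k\qquad(p\in Q_k\cap H_k'),\tag{3.2}$$
$$\sigma_kD_k\le M\|w_k\|,\tag{3.3}$$
$$\rho(x_k)^J\le M\sigma_k\qquad(k\ge N).\tag{3.4}$$

The difference in (3.1) equals $\langle x_{k+1}-x_k,p-x_{k+1}-x_k\rangle$, which gives the bound.

For (3.2), the point $x_k+\theta(p-x_k)$ lies in $H_k\cap Q_k\subset Q_{k+1}$. Hence
$$\theta\ell_{k+1}(p)\ge(1-\theta)\langle x_{k+1},x_{k+1}-x_k\rangle\ge(1-\theta)D_k/2 .$$

For (3.3), we may assume $w_k\ne0$, since otherwise $D_k=0$. Put $s=d\|w_k\|/(\sigma_k+d\|w_k\|)$. Since $\ell_k(y_k)\ge-d\|w_k\|$, the point $(1-s)y_k+sq$ lies in $H_k\cap Q_k$. Thus $R_{k+1}-R_k\le\|w_k\|+sd$. Multiply by $2d\sigma_k$ and use $s\sigma_k\le d\|w_k\|$.

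Finally, (3.1) and (3.2) with $p=q$ give $D_j\le M\sigma_{j+1}$ and $\sigma_j\le M\sqrt{\sigma_{j+1}}$. For $k-N\le j<k$, Lemmas 2.2 and 2.3(iii) then give $E_j+\|x_k-x_j\|\le M\sigma_k^{1/J}$. Every mapping is used at one of these steps, so Lemma 2.3(i) yields (3.4).

From now on $n$ is large, and $\varepsilon=\vartheta^n$ with $\vartheta=c_1/(1+2c_1)$.

*Step 2. Let $0<\zeta\le\varepsilon$, $\sigma_k\ge\zeta$, and $z\in B$ with $\rho(z)\le\zeta^{12}$. If $p\in[z,q]\cap Q_k$, then $p'=(1-\zeta)p+\zeta q$ satisfies $\ell_{k+1}(p')\ge c_1D_k$.*

If $z\in H_k'$, this follows from (3.2). Otherwise Lemma 2.3 gives $\|w_k\|\le M\zeta^6$, and (3.3) gives $D_k\le M\zeta^5$. By (3.1),
$$\ell_{k+1}(p')\ge\zeta^2-M\zeta^{5/2}\ge c_1D_k .$$

*Step 3. Let $N\le j\le n$ and $0<\zeta\le\varepsilon$, and suppose that $\sigma_k\ge\zeta$ for $N\le k<j$. Then $\rho(z)>\zeta^{12}$ for every $z\in B$ with $\|z\|^2\le R_j^2+n\varepsilon$.*

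Let $z\in B$ and $\rho(z)\le\zeta^{12}$. As $n$ is large, $z\in H_k'$ for all $k<N$; note that $H_k'=B$ when $E_k=0$. By (3.2) and induction, $\ell_{k+1}(z)\ge c_1D_k$ for these $k$.

Now apply Step 2 successively for $k=N,\dots,j-1$, starting from $z$. We reach a point $p\in[z,q]$ with $\|p-z\|\le2dn\varepsilon$. It lies between $q$ and each earlier point of this construction, so $\ell_{k+1}(p)\ge c_1D_k$ for all $k<j$. Hence $\|p\|^2-R_{k+1}^2\ge2c_1D_k$, which rearranges to
$$\|p\|^2-R_{k+1}^2\ge2\vartheta\,(\|p\|^2-R_k^2).$$
Since $\rho$ is Lipschitz and $\rho(0)>0$, we have $\|p\|\ge c$. Therefore
$$\|z\|^2-R_j^2\ge c\,2^n\varepsilon-Mn\varepsilon>n\varepsilon .$$

*Step 4. If $j\le k<n$, $\rho(x_j)\le\varepsilon^{36}$ and $D_k\ge\varepsilon$, then $\sigma_i\ge\varepsilon^3$ for $k<i\le n$.*

Put $z=x_j$. For $i>k$ we have $\ell_i(z)\le(R_j^2-R_i^2)/2\le-\varepsilon/2$. Also $\sigma_{k+1}\ge c_1\varepsilon$ and $\ell_{k+1}(z)\ge-2d^2$. Thus $sz+(1-s)q\in Q_{k+1}$ for $s=c_1\varepsilon/(4d^2)$.

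Suppose that $s_iz+(1-s_i)q\in Q_i$ with $s/2\le s_i\le s$. Then $\sigma_i\ge s_i\varepsilon/2\ge\varepsilon^3$. Step 2 with $\zeta=\varepsilon^3$ gives the same inclusion at $i+1$, with $s_{i+1}=(1-\varepsilon^3)s_i$. Since $(1-\varepsilon^3)^n\ge1/2$, the induction continues up to $n$.

*Step 5. Conclusion.* Let $j$ be the first index in $[N,n]$ with $\rho(x_j)\le\varepsilon^{36}$, or $j=n$ if there is none. By (3.4), $\sigma_i\ge\zeta_1:=\varepsilon^{37J}$ for $N\le i<j$.

Let $k$ be the first index in $[j,n)$ with $D_k\ge\varepsilon$, or $k=n$ if there is none. For $N\le i\le k$ we have $R_i^2\le R_j^2+n\varepsilon$. Step 3 gives $\rho(x_i)>\zeta_1^{12}$, and then (3.4) gives $\sigma_i\ge\zeta_2:=\zeta_1^{13J}$. By Step 4, the last bound also holds for $k<i\le n$.

Applying Step 3 with $j=n$ and $\zeta=\zeta_2$ gives $m(R_n)\ge\zeta_2^{12}$. This is a fixed power of $\vartheta^n$. □

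The exponential order is attained for $C=\mathbb R$, $N=1$, $S_1=0$, $f=0$ and $t_n\equiv t$. There $m(R_n)=|x_n|=(1-t/2)^n|x_0|$.

**Theorem 3.2.** *For every regular parallel run there are $c,M>0$ and $A>1$ such that, for all $n$,*
$$m(R_{n+1})\ge c\,m(R_n)^2,\qquad m(R_n)\ge A^{-2^n},\qquad n\,m(R_n)^4\le M .$$

*Proof.* By Lemma 2.3(i), $E_k\ge c\rho(x_k)\ge c\,m(R_n)$ for $k\le n$. By Lemma 2.3(ii), there is $c_2>0$ such that every $z\in B$ with $\rho(z)\le c_2m(R_n)^2$ lies in $H_0\cap\dots\cap H_n$. Such a point has $\|z-x_0\|\ge R_{n+1}$.

We have $R_{n+1}>0$ because $E_0>0$. Continuity of $\rho$ and convexity of $C$ now give $m(R_{n+1})\ge c_2m(R_n)^2$. Iterating, we get $c_2m(R_n)\ge(c_2\rho(x_0))^{2^n}$. Finally, $\sum_{k<n}E_k^4\le M\sum_{k<n}D_k\le Md^2$. □

**Corollary 3.3.** *Let $\{x_n\}$ and $\{x_k'\}$ be regular runs for the same problem and starting point, with $\{x_k'\}$ parallel. There is $A>1$ such that, for large $n$,*
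$$R_k'>R_n\qquad\text{and}\qquad\|x_k'-q\|^2\le2d\,\|x_n-q\|$$
*in each of the following cases:*

(a) *$\{x_n\}$ is parallel and $k\ge A^{2^n}$;*

(b) *$\{x_n\}$ is a CQ run and $k\ge A^n$.*

*If $x_n\to q$ geometrically, then for some $p>0$ the error $\|x_k'-q\|$ is $O((\log k)^{-p})$ in case (a) and $O(k^{-p})$ in case (b).*

*Proof.* If $R_k'\le R_n$, then $k\,m(R_n)^4\le k\,m(R_k')^4\le M$. For suitable $A$, Theorem 3.2 or Theorem 3.1 rules this out. Consequently
$$\|x_k'-q\|^2\le d^2-R_n^2\le2d(d-R_n)\le2d\|x_n-q\|.$$
For the last assertion, take the largest admissible $n$ for each $k$. □

Neither condition in the definition of regularity can be dropped from these lower bounds. On $\mathbb R$, the choices $S_1=-I$, $f=0$, $\kappa=\alpha_0=\lambda_0=0$ give $x_1=q$. For the other condition, take $S_1=I$ and $f(x,y)=h(y)-h(x)$, with $h$ smooth, even, strictly convex and very flat at $0$. Rapidly growing $r_n$ then give geometric convergence, while $m(R_n)\le|h'(x_n)|$.

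We turn to the examples. We prescribe an orbit and then obtain the mappings from Lemma 2.1(iv), a method familiar from operator interpolation [15]. Each stage of the orbit uses two nearly opposite cuts. These have tiny depth, but together they force a long step.

Let $H=\ell^2$ have orthonormal basis $e,h_0,h_1,\dots,v_0,v_1,\dots$. Fix $t\in(0,1)$ and an integer $L\ge8$, and put
$$\gamma=1-\frac1L,\qquad\chi=\frac1{2L},\qquad X_l=\gamma^l(e+\chi h_l).$$
Let positive numbers $\omega_l$ satisfy
$$\omega_0\le\varepsilon_0,\qquad\omega_{l+1}\le\varepsilon_0\gamma^{l+1}\omega_l.\tag{3.5}$$
Below, $o(\cdot)$ refers to $\varepsilon_0\to0$ and is uniform in all indices. Constants in $O(\cdot)$ do not depend on $\{\omega_l\}$. The indices $2l$ and $2l+1$ form *stage* $l$.

**Lemma 3.4.** *For small $\varepsilon_0$ there are points $x_n$, vectors $g_n$ and numbers $\tau_l\asymp\gamma^l\omega_l$ with the following properties.*

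(i) *$x_{2l}=X_l$ and $x_{2l+1}=X_l+\tau_lv_l+o(\tau_l)$. Also $x_{2l+1}\in\operatorname{span}\{e,h_0,h_l,h_{l+1},v_l\}$.*

(ii) *$g_{2l}=-(2/t)\tau_lv_l+o(\tau_l)$ and $g_{2l+1}=(4/t)\tau_lv_l+o(\tau_l)$.*

(iii) *$x_{n+1}=P_{G_0\cap\dots\cap G_n}x_0$, where $G_k=\{z:\|x_k-tg_k-z\|\le\|x_k-z\|\}$.*

(iv) *Let $n$ be in stage $l$, and let $p$ be $0$ or a point of a stage $j\ne l$. Then $\langle g_n,x_n-p\rangle=O(\omega_l^2)$. If $p=0$ or $j>l+L$, then $\langle g_n,x_n-p\rangle\ge L\tau_l^2/2$.*

*Proof.* Put
$$\xi_l=X_l-X_0,\qquad\varphi_l(z)=\langle\xi_{l+1},z-X_{l+1}\rangle,\qquad a_l=(1-\gamma^{l+1})\gamma^l/L .$$
Since $\chi^2\gamma^l\le a_l/4$, direct calculation gives
$$\Delta_l:=-\varphi_l(X_l)=a_l+\chi^2\gamma^{2l+2}+\chi^2\mathbf 1_{l=0}\in[a_l,\tfrac32a_l].$$
Similarly, for $l+2\le j\le\infty$, with $X_\infty=0$,
$$\varphi_l(X_j)=a_l(\gamma+\dots+\gamma^{j-l-1})-\chi^2\gamma^{2l+2}\ge
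\begin{cases}a_l/2,&j\ge l+2,\\ La_l/2,&j>l+L.\end{cases}\tag{3.6}$$
Set $\tau_l=\omega_l\Delta_l$. By (3.5), $\omega_l=o(\gamma^l)$, and $\omega_j=o(\tau_l)$ for $j>l$.

For $n$ in stage $l$, define
$$\nu_n=(-1)^nv_l+\omega_l\xi_{l+1},\qquad G_n=\{z:\langle\nu_n,z-X_{l+1}\rangle\ge0\}.$$
Let $\Pi_l$ be the orthogonal projection onto $\xi_l^\perp$, so $\Pi_0=I$. Put
$$x_{2l}=X_l,\qquad x_{2l+1}=X_l+s_l\Pi_l\nu_{2l},\qquad s_l=\tau_l/\|\Pi_l\nu_{2l}\|^2=(1+o(1))\tau_l .$$
This gives (i), and $x_{2l+1}$ lies on the boundary of $G_{2l}$.

The numbers $\pi_n=\langle\nu_n,X_{l+1}-x_n\rangle$ are $\pi_{2l}=\tau_l$ and $\pi_{2l+1}=2s_l$. Put
$$g_n=-\frac{2\pi_n}{t\|\nu_n\|^2}\,\nu_n .$$
Then (ii) holds. The point $x_n-tg_n$ is the reflection of $x_n$ in the boundary of $G_n$, so the two descriptions of $G_n$ agree.

For (iii) we first check feasibility. A point of a stage $j>l$ is orthogonal to $v_l$, so it lies in $G_{2l}\cap G_{2l+1}$ exactly when $\varphi_l\ge0$ there. Both points of stage $l+1$ have $\varphi_l=0$. For later stages, use (3.6) and $\tau_j=o(a_l)$. Thus $x_{n+1}\in G_0\cap\dots\cap G_n$.

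Next we check optimality. We have $G_{2l}\cap G_{2l+1}\subset\{\varphi_l\ge0\}$, and $X_{l+1}$ is the projection of $X_0$ onto this half-space. For $l\ge1$, the point $x_{2l+1}$ lies on the boundaries of $\{\varphi_{l-1}\ge0\}$ and $G_{2l}$. Moreover,
$$x_{2l+1}-X_0=(1+o(1))\xi_l+s_l\nu_{2l}$$
is a positive combination of their inward normals. So $x_{2l+1}$ is the projection of $X_0$ onto their intersection. For $l=0$ it is $P_{G_0}X_0$. This proves (iii).

In (iv) we have $p\perp v_l$, and hence
$$\langle g_n,x_n-p\rangle=\frac{2\pi_n}{t\|\nu_n\|^2}\big(\pi_n+\omega_l\varphi_l(p)\big)=O(\omega_l^2).$$
The first factor is at least $(2+o(1))\tau_l$. If $p=0$ or $j>l+L$, then (3.6) shows that the second is at least $(L/3+o(1))\tau_l$. □

Suppose that this orbit is a run for mappings that fix $0$. Since $x_n\to0$, we have $q=0$ and $d=\|X_0\|\le2$. For $l\ge1$,
$$d^2-\|X_l-X_0\|^2=2\gamma^l-\gamma^{2l}(1+\chi^2)\ge\gamma^l/2 .$$
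Therefore
$$\|x_n-q\|\le2\gamma^{\lfloor n/2\rfloor},\qquad d-\|X_l-x_0\|\ge\gamma^l/8 .\tag{3.7}$$

**Theorem 3.5.** *Let $\alpha,\lambda\in[0,1)$ with $t=(1-\alpha)(1-\lambda)<1$, and let $0<\delta\le1/10$. Take $C=H=\ell^2$, $f=0$ and $\kappa=0$. There are firmly nonexpansive mappings $S_1,S_2,S_3$, a point $x_0$, and periodic weights with $|\eta_i^{(n)}-\frac13|\le2\delta$, for which the following hold.*

(i) *The parallel shrinking run with these weights and $\alpha_n\equiv\alpha$, $\lambda_n\equiv\lambda$ converges geometrically. It also satisfies $m(R_n)\le M\exp(-\beta^{\lfloor n/2\rfloor})$ for some $\beta>1$.*

(ii) *Every parallel run from $x_0$ with constant weights, CQ or shrinking, has error at least $(\log n)^{-5}$ for large $n$.*

(iii) *Every regular CQ run from $x_0$ has error at least $n^{-5}$ for large $n$.*

*Proof.* *Step 1. The data.* Put
$$\Gamma=\frac{12-t}{4t\delta},\qquad K=\Gamma+\frac4t+1,\qquad L=\lceil4K^2\rceil,\qquad\beta=(5/4)^{1/L}.$$
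Let $\omega_l=\exp(-\Lambda\beta^l)$, where $\Lambda\ge1$ will be large. Then (3.5) holds with $\varepsilon_0\to0$ as $\Lambda\to\infty$, and $o(\cdot)$ now refers to this limit. Take the orbit of Lemma 3.4. For $n$ in stage $l$, let
$$\eta_1^{(n)}=\frac13+(-1)^n\delta,\qquad\eta_2^{(n)}=b_l:=\frac13+\delta\,\frac{l\bmod(L+1)}{L+1},\qquad\eta_3^{(n)}=1-\eta_1^{(n)}-\eta_2^{(n)} .$$
The oscillation of $\eta_1$ will produce the opposite cuts. The variation of $\eta_2$ will allow the residual to drop sharply between stages.

Define
$$z_l=\sum_{j\ge0,\ |j-l|\le L}(b_l-b_j)\,\omega_{\min\{j,l\}}^{3/2}\,\frac{h_j}{\chi\gamma^j}.$$
In this sum $\omega_{\min\{j,l\}}\le\omega_l^{4/5}$, so $\|z_l\|=O(\omega_l^{6/5}\gamma^{-l})=o(\tau_l)$. For $i=1,2,3$, set $g^i(0)=0$ and
$$g^i(x_n)=g_n-(\mathbf 1_{i=1}-\eta_1^{(n)})\,\Gamma\tau_lv_l+(\mathbf 1_{i=2}-b_l)\,z_l .$$
Then
$$\sum_i\eta_i^{(n)}g^i(x_n)=g_n,\qquad\|g^i(x_n)\|\le(K-1+o(1))\tau_l.\tag{3.8}$$

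*Step 2. Each $g^i$ satisfies (2.1).* Within stage $l$,
$$g^i(x_{2l+1})-g^i(x_{2l})=(6/t-2\delta\Gamma)\tau_lv_l+o(\tau_l)=\tfrac12\tau_lv_l+o(\tau_l).$$
The two sides of (2.1) are therefore $(\frac12+o(1))\tau_l^2$ and $(\frac14+o(1))\tau_l^2$, as required.

Now let $x=x_n$ be in stage $l$ and $p$ in a stage $j>l$. Treat $p=0$ as the case $j=\infty$, with $z_\infty=0$. By (3.8), the right side of (2.1) is at most $K^2\tau_l^2$.

On the left side, the terms containing $\Gamma$ contribute at least $-(\Gamma+o(1))\tau_l^2$, by Lemma 3.4(i). The vector $g_{n'}$ attached to $p=x_{n'}$ contributes $O(\omega_j^2)=o(\tau_l^2)$, by Lemma 3.4(iv). Since $x-p=X_l-X_j+O(\tau_l)$, the terms containing $z_l$ and $z_j$ contribute $Z+o(\tau_l^2)$, where
$$Z=\big\langle(\mathbf 1_{i=2}-b_l)z_l-(\mathbf 1_{i=2}-b_j)z_j,\ X_l-X_j\big\rangle=
\begin{cases}(b_l-b_j)^2\omega_l^{3/2},&j\le l+L,\\0,&j>l+L.\end{cases}$$
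Here we used $\langle z_l,X_l\rangle=\langle z_j,X_j\rangle=0$ and, for $j\le l+L$,
$$\langle z_l,X_j\rangle=-\langle z_j,X_l\rangle=(b_l-b_j)\omega_l^{3/2}.$$
The left side of (2.1) is thus at least
$$\langle g_n,x-p\rangle+Z-(\Gamma+1)\tau_l^2 .$$
If $j>l+L$, this is at least $(L/2-K)\tau_l^2\ge K^2\tau_l^2$. If $j\le l+L$, then $Z\ge\delta^2(L+1)^{-2}\omega_l^{3/2}$, while the other terms and the right side are $O(\omega_l^2)$. So (2.1) holds in all cases once $\Lambda$ is large. Fix such a $\Lambda$.

*Step 3. Proof of (i).* Extend $g^i$ by Lemma 2.1(iv), and put $S_i=I-g^i$. Since $T_r=I$, (3.8) gives $y_n=x_n-tg_n$. By Lemma 3.4(iii), our orbit is the parallel shrinking run. Assertion (i) follows from (3.7) and $\rho(X_l)=O(\omega_l)$.

*Step 4. Proof of (ii) and (iii).* We have $\gamma^l=(\beta^l)^{-p_0}$, where, since $L\ge100$,
$$p_0=\frac{L\log(L/(L-1))}{\log(5/4)}<5 .$$
Given a run $\{x_n'\}$ with constant weights, take the least $l\ge1$ with $\omega_l\le n^{-4}$. Then $\beta^l=O(\log n)$. Lemma 2.4 with $z=X_l$, together with (3.7), gives
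$$\|x_n'-q\|\ge d-R_n'\ge\gamma^l/8-M/n\ge c(\log n)^{-p_0}-M/n .$$
This proves (ii).

Given a regular CQ run $\{x_n'\}$, take $A$ from Theorem 3.1 and the least $l\ge1$ with $\rho(X_l)<A^{-n}$. Then $\beta^l=O(n)$, and $R_n'<\|X_l-x_0\|$ for large $n$. By (3.7), the error is at least $\gamma^l/8\ge cn^{-p_0}$. □

Accuracy $\varepsilon$ thus takes $O(\log(1/\varepsilon))$ steps with the periodic weights. With any fixed constant weights it takes at least $\exp(\varepsilon^{-1/5})$ steps when $\varepsilon$ is small. This matches the doubly exponential order in Corollary 3.3(a). We do not determine the best base of the inner exponential.

## 4. Cyclic Algorithm

Theorem 3.1 already limits the cyclic CQ algorithm. The proof of Theorem 3.2 does not extend to cyclic shrinking runs, because $E_n$ no longer controls the full residual. In fact, no bound of that kind holds.

**Theorem 4.1.** *Let $\alpha,\lambda\in[0,1)$ with $t=(1-\alpha)(1-\lambda)<1$. Take $C=H=\ell^2$, $f=0$ and $\kappa=0$. There are an integer $N$ and $\gamma\in(0,1)$, depending only on $t$, with the following property. For every positive sequence $\epsilon_n\to0$, there are firmly nonexpansive mappings $S_1,\dots,S_N$ and a point $x_0$ such that:*

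(i) *the cyclic shrinking run with $\alpha_n\equiv\alpha$, $\lambda_n\equiv\lambda$ satisfies $\|x_n-q\|\le2\gamma^{\lfloor n/2\rfloor}$ for all $n$, and $m(R_n)\le\epsilon_n$ for large $n$;*

(ii) *every regular parallel run and every regular CQ run from $x_0$ has error at least $\epsilon_n$ for large $n$.*

*Proof.* *Step 1. The data.* Put $K=4/t+1$, $L=\lceil4K^2\rceil$ and $N=2L+2$. Take the orbit of Lemma 3.4 for any $\{\omega_l\}$ satisfying (3.5), and put $\mu_l=\omega_{\max\{l-L,0\}}$. Note that $\mu_l=o(\gamma^l)$. For each $i$, prescribe $g^i(0)=0$ and
$$g^i(x_n)=g_n\quad\text{if }[n]=i,\qquad\qquad g^i(X_l)=\mu_lh_l\quad\text{if }i\notin\{[2l],[2l+1]\}.$$
We call points of the last kind *auxiliary*.

*Step 2. Each $g^i$ satisfies (2.1).* Two steps that use the same mapping are at least $L+1$ stages apart. Consider two such points, or one such point and $0$, and let $l$ be the earlier stage. By Lemma 3.4, the left side of (2.1) is at least $(L/2+o(1))\tau_l^2$, and the right side is at most $K^2\tau_l^2$.

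For two auxiliary points $X_l$ and $X_j$, inequality (2.1) reads
$$\chi(\mu_l\gamma^l+\mu_j\gamma^j)\ge\mu_l^2+\mu_j^2 ,$$
which holds for small $\varepsilon_0$. An auxiliary point and $0$ are handled in the same way.

It remains to pair an auxiliary point $X_l$ with a point $x_n$, $[n]=i$, of a stage $j\ne l$. By Lemma 3.4(i), $\langle h_l,x_n\rangle$ vanishes unless $l\in\{0,j+1\}$, and in those cases it is $O(\tau_j)=o(\gamma^l)$. The left side of (2.1) is therefore
$$\langle g_n,x_n-X_l\rangle+(1+o(1))\chi\gamma^l\mu_l .$$
The right side is at most $2K^2\tau_j^2+2\mu_l^2$. If $l>j+L$, the two terms on the left dominate the corresponding terms on the right, by Lemma 3.4(iv). Otherwise $\omega_j\le\mu_l$, and every term except $(1+o(1))\chi\gamma^l\mu_l$ is $O(\mu_l^2)=o(\gamma^l\mu_l)$. Thus (2.1) holds for small $\varepsilon_0$.

*Step 3. The run.* Extend $g^i$ by Lemma 2.1(iv), and put $S_i=I-g^i$. By Lemma 3.4(iii), our orbit is the cyclic shrinking run, so (3.7) holds. We also have
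$$\rho(X_l)=O(\mu_l).\tag{4.1}$$
For the mappings not used in stage $l$, this is prescribed. For the other two, it follows from Lemma 3.4(i), (ii) and the nonexpansiveness of $g^i$.

*Step 4. Choice of $\omega_l$.* Choose integers $l(n)\to\infty$ such that $\gamma^{l(n)}/8\ge\epsilon_n$ for large $n$. Condition (3.5) allows $\omega_l$ to decrease as fast as we please. By (4.1), we can therefore arrange that, for large $n$,
$$\rho(X_{\lfloor n/2\rfloor})\le\epsilon_n,\qquad\rho(X_{l(n)})\le\exp(-3^n).$$
The first inequality completes (i).

For a run $\{x_n'\}$ as in (ii), Theorems 3.1 and 3.2 give $m(R_n')>\exp(-3^n)$ for large $n$. Hence $R_n'<\|X_{l(n)}-x_0\|$. By (3.7), $\|x_n'-q\|\ge\gamma^{l(n)}/8\ge\epsilon_n$. □
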